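\documentclass[journal,onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\Real{\mathbb{R}}
\def\pt{\mathrm{pt}}

\begin{document}
\title{Message Dimensions of Distributed Mechanisms\\ for Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an energy community of $N$ strategic users who consume energy over $T$ time slots. Utilities are private, differentiable and strictly concave, individual demands lie in boxes, and the community pays a convex piecewise linear tariff on its total demand. Users communicate over a connected graph $G$, and each user's allocation and tax may depend only on the messages in her neighborhood. We ask how many real numbers each user must announce for the optimal allocation to be fully implemented in pure Nash equilibria (NE). All semialgebraic mechanisms are allowed, including discontinuous ones.

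The answer is given by an explicit polyhedron $\cR(G)\subset\Real^N$. Suppose that marginal prices can vary in all $T$ directions, as happens with a peak price and an attainable cap on consumption. Then the vector of message dimensions of every implementing mechanism lies in $T\cR(G)$, and every integer vector in $T\cR(G)$ suffices after three numbers are added per user. If prices vary in $T-1$ directions, as with a peak price alone, the gap is five numbers per user. The mechanisms are individually rational, and budget balance at NE costs at most $2N$ more numbers in total. We obtain a second polyhedron for mechanisms in which users do not influence their own prices. Finally, for islanded communities on trees without individual limits, we attain the minimum total dimension exactly, with a learning algorithm that converges for smooth, strongly concave utilities.
\end{abstract}

\section{Introduction}

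Efficient sharing of resources requires information that is scattered among the users of a system. When these users are strategic, a mechanism must both carry that information and make it worthwhile to supply it. A classical measure of the cost of doing so is the dimension of the message space~\cite{MR,Hu,RR}.

This cost matters most when communication is local. In a \emph{distributed mechanism}~\cite{SA,HA,WA}, a user hears only her neighbors, so prices and quantities have to be relayed by users with interests of their own. With $N$ users and $T$ goods, the mechanism of Sinha and Anastasopoulos~\cite{SA} uses $N(N+1)T$ numbers. Heydaribeni and Anastasopoulos~\cite{HA} obtained linear growth in $N$ for rate allocation. For an energy community with peak pricing and $L$ constraints, the mechanism of Wei and Anastasopoulos~\cite{WA} uses $(5N-2)T+(3N-2)L$ numbers. These constructions do not tell us how much communication is necessary, or which users have to supply it.

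In this paper we address the following question. Given a network and a budget of $d^i$ real numbers for each user $i$, is there a mechanism within these budgets that fully implements the optimal allocation?

\subsection{Contributions}

We work with the model of~\cite{WA}, with constraints that are either individual bounds or linear constraints on the total demand. Mechanisms are semialgebraic and equilibria are pure. The tariff enters through the dimension $r$ of its set of marginal prices, which is $T$ or $T-1$ in the cases of main interest (Section~\ref{sec:model}).

\begin{itemize}
\item We associate a polyhedron $\cR(G)$ with every connected graph, and prove that every fully implementing mechanism has $(d^1,\ldots,d^N)\in r\cR(G)$ (Theorem~\ref{thm:lower}). Some of the resulting inequalities are caused by incentives. In an islanded community on a path of four users, the two middle users need $2T$ numbers between them if everyone is obedient, and $3T$ if users are strategic.

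\item We construct a mechanism for every integer point of $r\cR(G)$, with at most $3+2(T-r)$ additional numbers per user (Theorem~\ref{thm:main}). It is individually rational, and $2N$ further numbers make it strongly budget balanced. For $r\ge T-1$, the least total dimension is therefore $(N-1+\lambda(G))T+O(N)$, where $\lambda(G)$ is the value of a covering linear program.

\item We obtain the same characterization, with a polyhedron $\cR^\pt(G)\subseteq\cR(G)$, for \emph{price-taking} mechanisms, in which a user's price is set by her neighbors as in~\cite{SA,WA}. This design rule has a cost. On a long ring with many slots and $r\ge T-1$, it raises the optimum from $4/3$ to $3/2$ numbers per user and slot. The mechanism of~\cite{WA} uses about $5$, before counting constraints.

\item For islanded communities on trees without individual limits, we give a mechanism whose total dimension is exactly minimal. It has linear allocations, quadratic taxes and a unique NE. Local gradient play reaches this NE when utilities are smooth and strongly concave (Theorem~\ref{thm:tree}).
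\end{itemize}

\subsection{Related Literature}

The study of message space dimension began with Mount and Reiter~\cite{MR} and Hurwicz~\cite{Hu}, who considered obedient agents. The argument of Lemma~\ref{lem:splice}, which splices two equilibria, is a network version of theirs. Reichelstein and Reiter~\cite{RR} showed that Nash implementation of Walrasian allocations with $n$ agents and $l$ commodities takes roughly $n(l-1)+l/(n-1)$ dimensions. Segal~\cite{Se} showed for a large class of choice rules that Nash implementation needs little more communication than verification. Low-dimensional mechanisms for resource allocation appear in~\cite{YH,JT}, and recently in~\cite{GSK}. In all these works an outcome may depend on every message. On the complete graph, our price-taking bound has the same rate as the formula of~\cite{RR}, although the environments and regularity conditions differ.

Renou and Tomala~\cite{RT} characterize the networks on which partial implementation is possible, without bounding message sizes. Dobzinski~\cite{Do} relates the communication of truthful auctions to the number of menus that a bidder can face. Our Lemma~\ref{lem:menu} also reasons about menus, through the envelope condition. We know of no earlier network-dependent lower bound on the message dimensions of distributed mechanisms.

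Our construction uses ideas from equality testing on graphs. Alon, Efremenko and Sudakov~\cite{AES} show that nonlinear protocols for that problem can beat linear ones. The linear program defining $\lambda(G)$ is known as a lower bound for equality testing under local broadcast~\cite{KV,ER}. Vrana and Christandl~\cite{VC}, in work on entanglement, use the orthogonal representations of Lov\'asz, Saks and Schrijver~\cite{LSS} to split a squared norm into local terms. Lemma~\ref{lem:code} is their construction applied to real prices. We also borrow partial sums along a tree and copies announced by a neighbor from~\cite{HA,WA}, and a modulo game from implementation theory~\cite{Sa}.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{Demand Management in Energy Communities}

The set of users is $\cN=\{1,\ldots,N\}$, with $N\ge2$. The demand $x^i\in\Real^T$ of user $i$ must lie in a box $\cX^i$, which is a product of closed, possibly unbounded intervals containing $0$. The community solves
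\begin{equation}
\label{eq:opt}
\underset{x^i\in\cX^i,\ i\in\cN}{\text{maximize}}\quad \sum_i v^i(x^i)-C\Big(\sum_i x^i\Big).
\end{equation}
Here $C:\Real^T\to\Real\cup\{+\infty\}$ is a polyhedral convex function with $C(0)=0$. The boxes and $C$ are public. The leading example is the tariff of~\cite{WA},
\begin{equation}
\label{eq:tariff}
C(z)=\sum_t \bar p_t z_t+\bar p_0\max_t z_t \quad\text{for } z\in\cZ,
\end{equation}
with $C=+\infty$ outside a polyhedron $\cZ\ni0$. The community is \emph{islanded} if $\cZ=\{0\}$.

\begin{assumption}
\label{as:util}
Each $v^i:\Real^T\to\Real$ is differentiable and strictly concave, and the maximum in~\eqref{eq:opt} is attained.
\end{assumption}

A profile of such utilities is an \emph{environment}. Since $C$ and the boxes are polyhedral, the subdifferential sum and chain rules apply~\cite[Sec.~23]{Ro}. Hence $x$ is optimal if and only if there is a price $p\in\Real^T$ with
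\begin{equation}
\label{eq:kkt}
p\in\partial C\Big(\sum_i x^i\Big),\qquad
x^i\in\arg\max_{u\in\cX^i}\{v^i(u)-p\cdot u\}\quad\forall i.
\end{equation}

The \emph{price dimension} $r$ is the largest dimension of $\partial C(\sum_i x^i)$ over all $x$ with $x^i\in\operatorname{int}\cX^i$ for every $i$. We assume $r\ge1$. For the tariff~\eqref{eq:tariff} with $\bar p_0>0$, we have $r\ge T-1$ whenever such an interior $x$ has a total demand in $\cZ$ that is equal in all slots. If this total demand also exhausts a cap on consumption, then $r=T$. This is the case in the numerical example of~\cite{WA}. An islanded community with $0\in\operatorname{int}\cX^i$ for all $i$ also has $r=T$.

\subsection{Mechanism Design Preliminaries}

Users are the vertices of a connected undirected graph $G$. Let $\cN(i)$ be the set of neighbors of $i$, and let $\cN[i]=\cN(i)\cup\{i\}$. A \emph{mechanism} gives user $i$ a message space $\cM^i$, an allocation $\hat x^i(m)\in\Real^T$ and a tax $\hat t^i(m)\in\Real$. Both functions depend only on the messages of $\cN[i]$. Her payoff is $v^i(\hat x^i(m))-\hat t^i(m)$.

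Without some restriction, one real number could encode any finite list of numbers. We therefore require the sets $\cM^i$ and the functions $\hat x^i,\hat t^i$ to be \emph{semialgebraic}, i.e., described by finitely many polynomial equations and inequalities. This permits maxima, ratios, discontinuities and finite labels, and covers the mechanisms of~\cite{SA,WA}. The \emph{message dimension} of user $i$ is $d^i=\dim\cM^i$.

A mechanism \emph{fully implements} the optimum if, in every environment, a pure NE exists and every pure NE yields the solution of~\eqref{eq:opt}. It is \emph{individually rational} if user $i$ gets at least $v^i(0)$ at every NE. It is \emph{strongly budget balanced} if $\sum_i\hat t^i=C(\sum_i\hat x^i)$ at every NE. It is \emph{price-taking} if there are prices $\hat p^i$, depending only on the messages of $\cN(i)$, such that at every NE $\hat x^i$ maximizes $v^i(u)-\hat p^i\cdot u$ over $\cX^i$.

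\subsection{The Rate Region of a Network}

For $k\in\Real^N$ and $R\subseteq\cN$, write $k(R)=\sum_{i\in R}k^i$. We use three graph notions.
\begin{itemize}
\item For $\emptyset\ne S\subsetneq\cN$, the boundary $\partial S$ consists of both endpoints of all edges leaving $S$. In particular, $\partial\{i\}=\cN[i]$.
\item $c(R)$ is the number of connected components left after deleting from $G$ the edges with both endpoints in $R$. We call them the \emph{$R$-components}.
\item $I(R)=\{i\notin R:\cN(i)\subseteq R\}$ is the set of users surrounded by $R$.
\end{itemize}
The \emph{rate region} $\cR(G)$ is the set of all sums $k+f$, where $k,f\in\Real^N_+$ satisfy
\begin{subequations}
\begin{align}
k(\partial S)&\ge1 &&\forall\ \emptyset\ne S\subsetneq\cN,\label{eq:cut}\\
f(R)&\ge h_k(R):=c(R)-1+\sum_{i\in I(R)}\big(1-k(\cN(i))\big)^+ &&\forall R\subseteq\cN.\label{eq:flow}
\end{align}
\end{subequations}
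The region $\cR^\pt(G)$ is defined in the same way, with the additional condition
\begin{equation}
\label{eq:pt}
k(\cN(i))\ge1\quad\forall i.
\end{equation}
Both regions are polyhedra, and both are closed under increasing a coordinate.

One can read $k^i$ as the numbers per slot that user $i$ spends on prices, and $f^i$ as those she spends on energy flows. Condition~\eqref{eq:cut} says that the price must cross every cut. The term $c(R)-1$ says that the messages of $R$ must reveal the net demand of each $R$-component. The last term of~\eqref{eq:flow} is due to incentives. It says that if the neighbors of $i$ leave a part of her price undetermined, then they must carry information about the corresponding part of her demand.

The next lemma connects $h_k$ with linear algebra. We use it in both directions of the main result.

\begin{lemma}
\label{lem:span}
Let $W^1,\ldots,W^N$ be subspaces of $\Real^n$ with $W^i\cap W^j=\{0\}$ for adjacent $i,j$. Let
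\begin{equation}
\label{eq:Y}
Y^i=\Big\{\xi\in(\Real^n)^N:\ \sum_j\xi^j=0,\quad \xi^j=0\ \ \forall j\notin\cN[i],\quad \xi^i\perp W^i\Big\}.
\end{equation}
Then, for every $R\subseteq\cN$,
\[
\dim\sum_{i\notin R}Y^i=n\big(N-c(R)\big)-\sum_{i\in I(R)}\dim W^i .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:span}.
\end{IEEEproof}

\begin{lemma}
\label{lem:greedy}
Let $k\ge0$ be rational and satisfy~\eqref{eq:cut}, and number the users in any order. There is an $f\ge0$ that satisfies~\eqref{eq:flow}, with equality for each of the sets $R_l=\{1,\ldots,l\}$. In particular, $f(\cN)=N-1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:greedy}.
\end{IEEEproof}

\section{A Lower Bound for Distributed Mechanisms}

Fix a mechanism that fully implements the optimum. We examine its equilibria on a family of quadratic environments.

Choose $x_\circ$ with $x_\circ^i\in\operatorname{int}\cX^i$ such that $\Pi=\partial C(z_\circ)$ has dimension $r$, where $z_\circ=\sum_i x_\circ^i$. Let $V$ be the $r$-dimensional linear space parallel to $\Pi$, and define
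\[
\Omega=\Big\{(x,p):\ x^i\in(x^i_\circ+V)\cap\operatorname{int}\cX^i,\quad \sum_i x^i=z_\circ,\quad p\in\operatorname{ri}\Pi\Big\}.
\]
This is a relatively open set of dimension $Nr$. Its tangent space is
\[
E=\Big\{(\xi,\eta)\in V^N\times V:\ \sum_i\xi^i=0\Big\}.
\]
To $\omega=(x,p)\in\Omega$ we attach the utilities $v^i_\omega(u)=p\cdot u-\frac12\|u-x^i\|^2$. By~\eqref{eq:kkt}, their optimal allocation is $x$.

The set of pairs $(\omega,m)$ such that $m$ is an NE for $\omega$ is semialgebraic. Hence there is a semialgebraic selection $\mu(\omega)$ of equilibria. Each $\cM^i$ is a finite union of cells, and each cell is mapped injectively by a projection onto at most $d^i$ coordinates. Semialgebraic functions are $C^2$ outside a nowhere dense set. (See~\cite{vdD} for these facts.) After replacing $\Omega$ by a nonempty relatively open subset, we may therefore assume the following.
\begin{enumerate}
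\item Each $\mu^i$ takes values in a single cell, so we can identify it with at most $d^i$ real \emph{coordinates}.
\item These coordinates and the taxes $\hat t^i\circ\mu$ are $C^2$.
\item For every $R\subseteq\cN$, the map $\mu^R=(\mu^i)_{i\in R}$ has constant rank.
\end{enumerate}
Fix a point of $\Omega$, and let $L^R$ be the derivative of $\mu^R$ there. By the constant rank theorem, $\ker L^R\subseteq E$ is the tangent space of the level set of $\mu^R$ through that point.

\begin{lemma}
\label{lem:splice}
If $(\xi,\eta)\in\ker L^{\partial S}$, then $\eta=0$ and $\sum_{i\in S}\xi^i=0$. In particular, $L^{\cN}$ is injective.
\end{lemma}
\begin{IEEEproof}
Suppose that $\mu(x,p)$ and $\mu(x',p')$ agree on $\partial S$. Give the users in $S$ their utilities and messages from $(x,p)$, and give the other users theirs from $(x',p')$. Every user sees the same messages as in her original equilibrium. The new profile is therefore an NE of the new environment, and its allocation $(x^S,x'^{\,\cN\setminus S})$ is optimal.

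This allocation is interior. The marginal utilities are $p$ in $S$ and $p'$ outside $S$. By~\eqref{eq:kkt}, $p=p'\in\partial C(z)$, where $z=z_\circ+\sum_{i\in S}(x^i-x'^i)$. Monotonicity of $\partial C$ gives $(p-\tilde p)\cdot(z-z_\circ)\ge0$ for all $\tilde p\in\Pi$. Since $p\in\operatorname{ri}\Pi$, we get $z-z_\circ\perp V$. Since also $z-z_\circ\in V$, we get $z=z_\circ$.

Thus $p$ and $\sum_{i\in S}x^i$ are constant on the level sets of $\mu^{\partial S}$, which proves the first claim. The second follows by taking $S=\{i\}$ for each $i$.
\end{IEEEproof}

Lemma~\ref{lem:splice} would also hold for obedient users who check prescribed local conditions. The next lemma uses the fact that users optimize.

\begin{lemma}
\label{lem:menu}
If $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ belong to $\ker L^{\cN(i)}$, then $\tilde\eta\cdot\xi^i=\eta\cdot\tilde\xi^i$.
\end{lemma}
\begin{IEEEproof}
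Let $s\mapsto\omega(s)=(x(s),p(s))$ be a local $C^2$ parametrization of the level set of $\mu^{\cN(i)}$, and let $t(s)=\hat t^i(\mu(\omega(s)))$. The neighbors of $i$ send the same messages for all $s$. So, at the equilibrium for $s$, user $i$ can obtain the outcome $(x^i(s'),t(s'))$ by sending $\mu^i(\omega(s'))$. Consequently $v^i_{\omega(s)}(x^i(s'))-t(s')$ is maximized at $s'=s$. The first order condition gives
\[
\partial_a t(s)=p(s)\cdot\partial_a x^i(s)
\]
for every $s$ and every coordinate $a$ of $s$. Differentiating again and using $\partial_b\partial_a t=\partial_a\partial_b t$, we obtain $\partial_b p\cdot\partial_a x^i=\partial_a p\cdot\partial_b x^i$. The claim follows by bilinearity.
\end{IEEEproof}

The coordinates of an arbitrary mechanism mix prices with quantities. In the proof below we sort them into the two roles, in a way that depends on the inequality being proved.

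\begin{theorem}
\label{thm:lower}
If a semialgebraic mechanism on $G$ fully implements the optimum, then $d\in r\cR(G)$. If it is also price-taking, then $d\in r\cR^\pt(G)$.
\end{theorem}
\begin{IEEEproof}
The region $\cR(G)$ is closed, convex and closed under increasing a coordinate. By separation, it suffices to find, for each $w\in\Real^N_+$, a point $\delta\in\cR(G)$ with $w\cdot d\ge r\,w\cdot\delta$. Number the users so that $w^1\ge\cdots\ge w^N$, and put $w^{N+1}=0$.

\emph{Step 1: sorting the coordinates.}
Let $E_0=\{(\xi,\eta)\in E:\eta=0\}$, which has dimension $(N-1)r$. Go through the coordinates of user $1$, then those of user $2$, and so on. Select a coordinate if its derivative, restricted to $E_0$, is linearly independent of those already selected. Let $F^i$ and $K^i$ be the numbers of selected and unselected coordinates of user $i$. Then $d^i\ge K^i+F^i$, and
\begin{equation}
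\label{eq:rank}
F(R_l)=\operatorname{rank}\big(L^{R_l}|_{E_0}\big),\qquad R_l=\{1,\ldots,l\}.
\end{equation}
Since $L^\cN$ is injective, exactly $(N-1)r$ coordinates are selected. The common kernel $U\subseteq E$ of their derivatives has dimension $r$ and meets $E_0$ only in $0$. Hence the map $(\xi,\eta)\mapsto\eta$ is injective on $U$.

\emph{Step 2: the unselected coordinates.}
For any $R$, the subspace $U\cap\ker L^R$ is defined within $U$ by $K(R)$ linear equations. Therefore
\begin{equation}
\label{eq:U}
\dim(U\cap\ker L^R)\ge r-K(R).
\end{equation}
For $R=\partial S$ this subspace is $\{0\}$ by Lemma~\ref{lem:splice}. Thus $k=K/r$ satisfies~\eqref{eq:cut}. Let
\[
W^i=\{\eta:(\xi,\eta)\in U\cap\ker L^{\cN(i)}\}.
\]
By~\eqref{eq:U}, $\dim W^i\ge(r-K(\cN(i)))^+$.

\emph{Step 3: the selected coordinates.}
Let $(\xi,0)\in\ker L^R$. An $R$-component $S$ either equals $\cN$ or has $\partial S\subseteq R$. In both cases $\sum_{i\in S}\xi^i=0$, by the definition of $E$ or by Lemma~\ref{lem:splice}. For $i\in I(R)$ we have $(\xi,0)\in\ker L^{\cN(i)}$, so Lemma~\ref{lem:menu} gives $\xi^i\perp W^i$.

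These linear conditions on $\xi\in V^N$ are independent, because every $R$-component contains a user outside $I(R)$. Indeed, a user in $I(R)$ shares her component with her neighbors, who are in $R$. Hence
\[
\dim(E_0\cap\ker L^R)\le Nr-r\,c(R)-\sum_{i\in I(R)}\dim W^i .
\]
Together with~\eqref{eq:rank} and Step 2, this gives $F(R_l)\ge r\,h_k(R_l)$ for all $l$.

\emph{Step 4: comparison.}
Take $f$ from Lemma~\ref{lem:greedy}, so that $\delta=k+f\in\cR(G)$. Then
\[
w\cdot F=\sum_l(w^l-w^{l+1})F(R_l)\ge r\sum_l(w^l-w^{l+1})f(R_l)=r\,w\cdot f .
\]
It follows that $w\cdot d\ge w\cdot(K+F)\ge r\,w\cdot\delta$.

If the mechanism is price-taking, then $p=\hat p^i$ is constant on the level sets of $\mu^{\cN(i)}$. So $W^i=\{0\}$, and Step 2 shows that $k$ satisfies~\eqref{eq:pt}. Then $\delta\in\cR^\pt(G)$, and the same separation argument applies.
\end{IEEEproof}

The proof uses only quadratic utilities that are separable across slots. The bound therefore also holds for mechanisms designed for the narrower class of utilities in~\cite{WA}.

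\section{A Matching Distributed Mechanism}
\label{sec:mech}

Let $d=T(k+f)$ be an integer vector, where $k,f\ge0$ satisfy~\eqref{eq:cut} and~\eqref{eq:flow}. In this section, put $K^i=\lceil Tk^i\rceil$ and $F^i=\lceil Tf^i\rceil$. Then $K^i+F^i\le d^i+1$, and for all $S$ and $R$,
\begin{equation}
\label{eq:int}
K(\partial S)\ge T,\qquad F(R)\ge T(c(R)-1)+\sum_{i\in I(R)}\big(T-K(\cN(i))\big)^+ .
\end{equation}
User $i$ will hold $K^i$ price coordinates $q^i$ and $F^i$ flow coordinates $y^i$. Fix a spanning tree of $G$ with root $\rho$. Let $\phi(i)$ be the parent of $i\ne\rho$, and let $\phi(\rho)$ be one of the children of $\rho$.

\subsection{Encoding Prices and Flows}

The first ingredient is a code that spreads one price vector over the network. Its validity can be checked by adding up one number per user.

\begin{lemma}
\label{lem:code}
Let $V$ be a Euclidean space of dimension $n$. Suppose that real coordinates $q_b$ are assigned to users so that every boundary $\partial S$ holds at least $n$ of them. Then there are vectors $g_b\in V$, any $n$ of which form a basis, and quadratic forms $Q^i$ in the coordinates held by $\cN[i]$, with the following property. We have $\sum_iQ^i(q)\ge0$, with equality if and only if there is an $\eta\in V$ such that $q_b=g_b\cdot\eta$ for all $b$.
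\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

We call such a $q$ the \emph{codeword} of $\eta$.

\emph{Regimes.}
Since $C$ is polyhedral, it has finitely many distinct nonempty subdifferentials. List them as $\Pi_\sigma=\partial C(z_\sigma)$ for $\sigma\in\Sigma=\mathbb{Z}/M\mathbb{Z}$, repeating one if necessary so that $M\ge2$. We call $\sigma$ a \emph{regime}. For the tariff~\eqref{eq:tariff}, it is determined by the peak slots and the binding constraints. Fix $p_\sigma\in\Pi_\sigma$, and let $V_\sigma$ be the linear space parallel to $\Pi_\sigma$. If $\partial C(z)=\Pi_\sigma$, then $p\cdot(z-z_\sigma)=C(z)-C(z_\sigma)$ for all $p\in\Pi_\sigma$. Hence
\begin{equation}
\label{eq:face}
\partial C(z)=\Pi_\sigma\quad\Longrightarrow\quad z\in z_\sigma+V_\sigma^\perp .
\end{equation}
The remaining objects of this subsection are chosen separately for each $\sigma$. Write $n=\dim V_\sigma$.

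\emph{Total demand.}
By~\eqref{eq:int}, the users in $\cN[\rho]$ hold at least $T$ price coordinates. Set aside $T-n$ of them, and use these as affine coordinates of a point $\hat z\in z_\sigma+V_\sigma^\perp$.

\emph{Prices.}
Every boundary holds at least $n$ of the remaining price coordinates. Apply Lemma~\ref{lem:code} to them with $V=V_\sigma$. Let $W^i\subseteq V_\sigma$ consist of the vectors orthogonal to all $g_b$ with $b$ held by $\cN(i)$, and let $P^i$ be the orthogonal projection onto $W^i$. At least $K(\cN(i))-(T-n)$ of the remaining coordinates are held by $\cN(i)$, so
\begin{equation}
\label{eq:W}
\dim W^i\le\big(T-K(\cN(i))\big)^+ .
\end{equation}
For adjacent $i,j$ we have $W^i\cap W^j=\{0\}$, because $\cN(i)\cup\cN(j)$ contains $\cN[i]=\partial\{i\}$.

On the codeword of $\eta$, the vector $\eta-P^i\eta$ is a linear function of the coordinates of $\cN(i)$, and $P^i\eta$ is a linear function of the coordinates of $\cN[i]$. So there are linear maps $A^i$ into $V_\sigma$ and $B^i$ into $W^i$ such that
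\begin{equation}
\label{eq:decode}
\hat p^i:=p_\sigma+A^iq^{\cN(i)}+B^iq^i
\end{equation}
equals $p_\sigma+\eta$ on the codeword of $\eta$.

\emph{Flows.}
Define $Y^i\subseteq(\Real^T)^N$ by~\eqref{eq:Y}, regarding each $W^i$ as a subspace of $\Real^T$. We use the deficiency form of Rado's theorem.

\begin{fact}[\cite{Ra,Pe}]
If $F^i$ vectors are chosen from a subspace $Y^i$ for each $i$, then the largest possible dimension of their joint span is $\min_R\{F(R)+\dim\sum_{i\notin R}Y^i\}$.
\end{fact}

By Lemma~\ref{lem:span}, \eqref{eq:int} and~\eqref{eq:W}, this minimum is at least $(N-1)T$. Hence there are linear maps $\Xi^i:\Real^{F^i}\to Y^i$ such that
\begin{equation}
\label{eq:onto}
\Big\{\sum_i\Xi^iy^i\Big\}=\Big\{\xi\in(\Real^T)^N:\sum_j\xi^j=0\Big\}.
\end{equation}

\subsection{The Message Space}

The message of user $i$ is
\[
m^i=(\sigma^i,q^i,y^i,a^i,s^i)\in\Sigma\times\Real^{K^i}\times\Real^{F^i}\times\mathbb{A}\times\Real,
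\]
where $\mathbb{A}$ is the union of the coordinate axes of $\Real^T$. The label $\sigma^i$ names a regime. The component $a^i$ lets her adjust her demand in one slot of her choice. The number $s^i$ passes a partial sum to her parent. Since $\Sigma$ is finite and $\dim\mathbb{A}=1$,
\begin{equation}
\label{eq:dim}
\dim\cM^i=K^i+F^i+2\le d^i+3 .
\end{equation}

\subsection{The Allocation and Tax Functions}

All quantities in the outcome of user $i$ are computed in the regime $\sigma=\sigma^{\phi(i)}$, which she does not control. Her request is
\begin{equation}
\label{eq:request}
\tilde x^i=\mathbf{1}\{i=\rho\}\,\hat z+\sum_{j\in\cN[i]}(\Xi^jy^j)^i+B^iq^i-\sum_{j:\phi(j)=i}B^jq^j+a^i .
\end{equation}
Her allocation $\hat x^i$ is the Euclidean projection of $\tilde x^i$ onto $\cX^i$. When all labels agree,
\begin{equation}
\label{eq:sum}
\sum_i\tilde x^i=\hat z+\sum_ia^i .
\end{equation}

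Let $e^i$ be the value of~\eqref{eq:request} at $(q^i,y^i,a^i)=0$. The \emph{menu} of user $i$ is the convex function
\[
\tau^i(u)=\big(p_\sigma+A^iq^{\cN(i)}\big)\cdot u+\tfrac12\|P^i(u-e^i)\|^2-\tfrac12\|P^ie^i\|^2 .
\]
It depends only on her neighbors' messages, and $\tau^i(0)=0$. Her own flows move $\tilde x^i$ orthogonally to $W^i$, by~\eqref{eq:Y}. The root's own contribution to $\hat z$ lies in $V_\sigma^\perp$, so it is orthogonal to $W^\rho$. Thus $P^i(\tilde x^i-e^i)=B^iq^i+P^ia^i$, and
\begin{equation}
\label{eq:grad}
\nabla\tau^i(\tilde x^i)=\hat p^i\qquad\text{whenever } a^i=0 .
\end{equation}
This is why a user can be allowed to announce a part of her own price. By changing that part, she also moves along her menu.

Define
\[
\Delta^i=Q^i(q)+\|a^i\|^2+\|\tilde x^i-\hat x^i\|^2+\sum_{j\text{ child of }i}s^j .
\]
Put $\chi^\rho=0$ if $\Delta^\rho=0$ and $\hat p^\rho\in\Pi_\sigma\cap\partial C(\hat z)$, and put $\chi^\rho=1$ otherwise. Put $\chi^i=0$ for $i\ne\rho$. The tax of user $i$ is
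\begin{equation}
\label{eq:tax}
\hat t^i(m)=\tau^i(\hat x^i)+(s^i-\Delta^i)^2+\mathbf{1}\{\sigma^i\ne\sigma^{\phi(i)}+\chi^i\}.
\end{equation}
The second term induces correct partial sums. The third induces users to copy the regime of their parents, and induces the root to call for another regime when her check fails. All these functions are semialgebraic and depend only on the messages of $\cN[i]$.

\subsection{Properties}

\begin{lemma}
\label{lem:NE}
At any NE, the last two terms of~\eqref{eq:tax} vanish and all labels equal some $\sigma$. Moreover, $a^i=0$ and $\hat x^i=\tilde x^i$ for all $i$, and the prices $\hat p^i$ have a common value $p\in\Pi_\sigma\cap\partial C(\sum_i\hat x^i)$.
\end{lemma}
\begin{IEEEproof}
Whatever her other components are, user $i$ can make both terms zero by her choice of $s^i$ and $\sigma^i$. These two components appear nowhere else in her payoff, so both terms vanish at an NE. Every user other than the root then copies her parent's label, so all labels agree. In particular $\sigma^\rho=\sigma^{\phi(\rho)}$, which forces $\chi^\rho=0$ because $M\ge2$. Summing $s^i=\Delta^i$ along the tree gives
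\[
0=\Delta^\rho=\sum_iQ^i(q)+\sum_i\|a^i\|^2+\sum_i\|\tilde x^i-\hat x^i\|^2 .
\]
By Lemma~\ref{lem:code}, all three sums vanish and the remaining price coordinates form a codeword. The claims about prices follow from~\eqref{eq:decode}, \eqref{eq:sum} and $\chi^\rho=0$.
\end{IEEEproof}

\begin{theorem}
\label{thm:impl}
The mechanism fully implements the optimum and is individually rational.
\end{theorem}
\begin{IEEEproof}
Consider an NE. By changing $a^i$ and readjusting $s^i$ and $\sigma^i$, user $i$ can obtain any $u\in\cX^i$ that differs from $\hat x^i$ in one slot, at the tax $\tau^i(u)$. So $\hat x^i$ maximizes $v^i-\tau^i$ over $\cX^i$ in each coordinate separately. This function is concave and differentiable, and $\cX^i$ is a box. Hence $\hat x^i$ maximizes it over all of $\cX^i$. Comparing with $u=0$ gives individual rationality.

By~\eqref{eq:grad} and Lemma~\ref{lem:NE}, the concave function $v^i(u)-p\cdot u$ has the same gradient at $\hat x^i$ as $v^i-\tau^i$. It is therefore also maximized over $\cX^i$ at $\hat x^i$. Since $p\in\partial C(\sum_i\hat x^i)$, condition~\eqref{eq:kkt} holds and the allocation is optimal.

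For existence, let $(x,p)$ satisfy~\eqref{eq:kkt}, and put $z=\sum_ix^i$. Let all users announce a regime $\sigma$ with $\Pi_\sigma=\partial C(z)$. By~\eqref{eq:face}, the coordinates set aside can be chosen so that $\hat z=z$. Let the remaining price coordinates be the codeword of $p-p_\sigma$, and let $a^i=0$. By~\eqref{eq:onto} and~\eqref{eq:sum}, the flows can be chosen so that $\tilde x=x$. Finally, set $s^i=\Delta^i$, starting from the leaves.

At this profile $\chi^\rho=0$, and user $i$ gets $v^i(x^i)-\tau^i(x^i)$. By~\eqref{eq:kkt} and~\eqref{eq:grad}, this is the maximum of $v^i-\tau^i$ over $\cX^i$. A deviation leaves her menu unchanged, gives her an allocation in $\cX^i$, and can only add penalties. The profile is therefore an NE.
\end{IEEEproof}

\begin{theorem}
\label{thm:bb}
The mechanism can be made strongly budget balanced, keeping the properties in Theorem~\ref{thm:impl}, by adding $2N$ numbers in total. If $k$ satisfies~\eqref{eq:pt}, then no numbers need to be added, and the mechanism is price-taking.
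\end{theorem}
\begin{IEEEproof}
Let $\gamma^i=(\hat p^i\cdot z_\sigma-C(z_\sigma))/N$. At an NE with total demand $z$, we have $p\in\partial C(z_\sigma)\cap\partial C(z)$. Hence $N\gamma^i=p\cdot z-C(z)$, which is nonnegative because $C(0)=0$. The amounts $p\cdot\hat x^i-\gamma^i$ therefore sum to $C(z)$. By~\eqref{eq:kkt}, they are also individually rational. It remains to make them the equilibrium taxes.

Under~\eqref{eq:pt}, inequality~\eqref{eq:W} gives $W^i=\{0\}$. Then $\hat p^i$ and $\gamma^i$ depend only on the neighbors' messages, and $\tau^i(u)=\hat p^i\cdot u$. Subtracting $\gamma^i$ from~\eqref{eq:tax} changes no best response and gives the required taxes.

In general, let user $i$ announce one more number $b^i$, and let $\phi(i)$ announce a copy $\beta^i$ of it. Add to the tax of user $i$ the amount
\[
\beta^i+\big(b^i-[\hat p^i\cdot\hat x^i-\gamma^i-\tau^i(\hat x^i)]\big)^2+\sum_{j:\phi(j)=i}(\beta^j-b^j)^2 .
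\]
She does not control $\beta^i$, and she can always make the squares zero using her new components. The proofs of Lemma~\ref{lem:NE} and Theorem~\ref{thm:impl} thus apply as before. At an NE, her tax is $\tau^i(\hat x^i)+\beta^i=p\cdot\hat x^i-\gamma^i$.
\end{IEEEproof}

We can now combine the two directions.

\begin{theorem}
\label{thm:main}
Let $G$ be connected, and let problem~\eqref{eq:opt} have price dimension $r\ge1$. Consider semialgebraic mechanisms that fully implement the optimum in pure NE under Assumption~\ref{as:util}.
\begin{enumerate}
\item The vector of message dimensions of every such mechanism lies in $r\cR(G)$.
\item For every integer vector $d\in r\cR(G)$, there is such a mechanism that is individually rational and has
\[
\dim\cM^i\le d^i+3+2(T-r)\qquad\forall i .
\]
With $2N$ more numbers in total, it is also strongly budget balanced.
\item Both statements hold for price-taking mechanisms, with $\cR^\pt(G)$ in place of $\cR(G)$. In that case strong budget balance needs no additional numbers.
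\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Necessity is Theorem~\ref{thm:lower}. For sufficiency, note that if $R\ne\emptyset$, then every $R$-component meets $R$, so $c(R)\le|R|$. Hence $k=f=\mathbf{1}$ satisfies~\eqref{eq:cut}, \eqref{eq:flow} and~\eqref{eq:pt}, and $2\cdot\mathbf{1}$ lies in both regions. By convexity, $d\in r\cR(G)$ implies $d+2(T-r)\mathbf{1}\in T\cR(G)$, and likewise for $\cR^\pt(G)$. Apply~\eqref{eq:dim} and Theorems~\ref{thm:impl} and~\ref{thm:bb} to this vector.
\end{IEEEproof}

Let $\lambda(G)$ be the minimum of $k(\cN)$ over $k\ge0$ satisfying~\eqref{eq:cut}. Define $\lambda^\pt(G)$ by imposing~\eqref{eq:pt} as well.

\begin{corollary}
\label{cor:total}
In the setting of Theorem~\ref{thm:main}, the least total dimension $D$ satisfies
\[
r\,(N-1+\lambda(G))\le D\le T\,(N-1+\lambda(G))+6N,
\]
whether or not individual rationality and strong budget balance are required. For price-taking mechanisms, the same holds with $\lambda^\pt(G)$.
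\end{corollary}
\begin{IEEEproof}
Condition~\eqref{eq:flow} with $R=\cN$ gives $f(\cN)\ge N-1$, and hence the lower bound. For the upper bound, take a rational optimal $k$, and take $f$ from Lemma~\ref{lem:greedy}. Rounding $T(k+f)$ up costs at most $N$ numbers, \eqref{eq:dim} costs $3N$, and budget balance costs $2N$.
\end{IEEEproof}

\section{A Learning Algorithm for Tree Networks}

The mechanism of Section~\ref{sec:mech} relies on an exact test and on a modulo game, and we do not claim that users can learn its equilibria. In the following special case, the optimal total dimension is attained without either device.

Let $G$ be a tree, let the community be islanded, and let $\cX^i=\Real^T$. Choose a minimum vertex cover $J$, and put $\nu=|J|$. For each edge $e$, call one endpoint $j(e)\in J$ the seller and the other endpoint $i(e)$ the buyer. By minimality, every member of $J$ sells on at least one edge.

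Each $j\in J$ announces a price $\pi^j\in\Real^T$, and the buyer of each edge announces a bid $y^e\in\Real^T$. The amount $u^e=y^e-\pi^{j(e)}$ passes from the seller to the buyer, and $\hat x^i$ is the net amount that user $i$ receives. On edge $e$, the buyer pays $\pi^{j(e)}\cdot u^e$ and the seller pays $\frac12(\|\pi^{j(e)}\|^2-\|y^e\|^2)$.

In the learning algorithm, users simultaneously move each message component along the gradient of their own payoff:
\begin{equation}
\label{eq:learn}
y^e\leftarrow y^e+\alpha\big(\nabla v^{i(e)}(\hat x^{i(e)})-\pi^{j(e)}\big),\qquad
\pi^j\leftarrow\pi^j+\alpha\big(\nabla v^j(\hat x^j)-\pi^j\big).
\end{equation}
No communication is needed beyond the messages themselves.

\begin{theorem}
\label{thm:tree}
For an islanded community on a tree with $\cX^i=\Real^T$, the least total dimension of a fully implementing semialgebraic mechanism is exactly $(N-1+\nu)T$. The mechanism above attains it, has a unique NE, and is individually rational. If the utilities are strongly concave with $\Lambda$-Lipschitz gradients and $0<\alpha\le\min\{1,1/(2\Lambda\max_i|\cN(i)|)\}$, then~\eqref{eq:learn} converges geometrically to the NE from every initial profile.
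\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

This mechanism is not budget balanced. Its deficit is $\frac12\sum_e\|u^e\|^2$.

\section{Concrete Examples}

In all three examples the community is islanded and $\cX^i=\Real^T$, so that $r=T$.

\subsection{A Path with Four Users}

Consider the path $1-2-3-4$. Obedient users can verify an optimal allocation with message dimensions $(T,T,T,2T)$. Users $2$ and $4$ announce the price. Users $1$, $3$ and $4$ announce the flows on edges $12$, $23$ and $34$, respectively. User $3$ checks that the two prices agree, and every user checks her marginal utility against a price that she sees.

For strategic users, take $R=\{2,3\}$. Then $c(R)=2$ and $I(R)=\{1,4\}$, so~\eqref{eq:flow} gives $f^2+f^3\ge1+(1-k^2)+(1-k^3)$. By Theorem~\ref{thm:lower},
\[
d^2+d^3\ge3T,
\]
however long the messages of users $1$ and $4$ are. The mechanism of Theorem~\ref{thm:tree} with $J=\{2,4\}$ meets this bound, with dimensions $(T,T,2T,T)$. The total is $5T$ in both schemes, but incentives move $T$ numbers from an end of the path to its middle.

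\subsection{The Complete Graph}

Here every boundary equals $\cN$, and $h_k(R)=0$ for $|R|\le N-2$. The definition reduces to
\[
\cR(G)=\{\delta\ge0:\ \delta(\cN)\ge N,\quad \delta(\cN\setminus\{i\})\ge1\ \ \forall i\}.
\]
Summing~\eqref{eq:pt} over $i$ gives $\lambda^\pt(G)\ge N/(N-1)$, and $k^i=1/(N-1)$ attains this value. Price-taking mechanisms therefore need $NT+T/(N-1)+O(N)$ numbers. This is the rate found in~\cite{RR}.

\subsection{A Ring}

On a ring, every boundary has at least three users, and $\partial\{i\}$ has exactly three. Hence $\lambda(G)=N/3$. Similarly, $\lambda^\pt(G)=N/2$. As $T$ grows, the optimal numbers per user and slot tend to $4/3-1/N$ in general, and to $3/2-1/N$ for price-taking mechanisms.

For $T=3$, the code of Lemma~\ref{lem:code} can be written explicitly. User $j$ announces a single price coordinate $q^j$, with
\[
g_j=\Big(1,\cos\tfrac{2\pi j}{N},\sin\tfrac{2\pi j}{N}\Big),\qquad
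Q^j=(q^{j-1}-2q^j+q^{j+1})^2-4\sin^2\!\big(\tfrac{\pi}{N}\big)(q^{j+1}-q^j)^2 .
\]
On the $l$-th Fourier mode, the form $\sum_jQ^j$ has eigenvalue $\theta_l(\theta_l-\theta_1)$, where $\theta_l=4\sin^2(\pi l/N)$. This is nonnegative, and it vanishes exactly for $l\equiv0,\pm1$. Each user sees just three coordinates and decodes three prices from them, so she has no redundancy with which to detect a disagreement. Nevertheless, the single equation $\sum_jQ^j=0$ guarantees that all users decode the same prices.

\section{Conclusions}

We characterized the message dimensions of semialgebraic distributed mechanisms on every connected network. The characterization is accurate to three numbers per user when $r=T$, and to five when $r=T-1$. It shows that incentives restrict which users can carry the information, that the cost of budget balance does not grow with the number of slots, and that the price-taking rule can increase communication by a constant fraction.

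Two questions remain open. The first is to find the region for the general coupling constraints of~\cite{WA}, such as line limits that involve only some of the users. The second is to determine which points of $\cR(G)$ remain achievable when mixed equilibria are taken into account, or when learning guarantees are required.

\appendix

\subsection{Proof of Lemma~\ref{lem:span}}
\label{app:span}
\begin{IEEEproof}
The space $Y^i$ is spanned by transfers of arbitrary vectors between two neighbors of $i$, and by transfers of vectors orthogonal to $W^i$ between $i$ and a neighbor. Hence $\zeta\in(\Real^n)^N$ is orthogonal to $Y^i$ if and only if $\zeta$ has a constant value $\bar\zeta^i$ on $\cN(i)$ and $\zeta^i-\bar\zeta^i\in W^i$.

Suppose this holds for all $i\notin R$. If $i\notin R\cup I(R)$, then $i$ has a neighbor $j\notin R$. We have $\bar\zeta^i=\zeta^j$ and $\bar\zeta^j=\zeta^i$, so $\zeta^i-\zeta^j\in W^i\cap W^j=\{0\}$. Thus $\zeta$ is constant on $\cN[i]$.

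If $i\in I(R)$, then $i$ is not a neighbor of any user outside $R$, so $\zeta^i$ occurs only in the condition for $i$. Replace $\zeta^i$ by $\bar\zeta^i$ for all $i\in I(R)$. The resulting vector is constant on $\cN[i]$ for every $i\notin R$. Equivalently, it is constant on each $R$-component.

Conversely, take a vector that is constant on each $R$-component, and add an arbitrary element of $W^i$ at each $i\in I(R)$. The result satisfies all the conditions, and it determines the data from which it was built. The orthogonal complement of $\sum_{i\notin R}Y^i$ therefore has dimension $n\,c(R)+\sum_{i\in I(R)}\dim W^i$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:greedy}}
\label{app:greedy}
\begin{IEEEproof}
Let $n$ be a common denominator of the $k^i$, and put $n^i=n(1-k(\cN(i)))^+$. For adjacent $i,j$ we have $k(\cN(i))+k(\cN(j))\ge k(\cN[i])\ge1$, and so $n^i+n^j\le n$. Generic subspaces $W^i\subseteq\Real^n$ of dimensions $n^i$ therefore satisfy the hypothesis of Lemma~\ref{lem:span}. That lemma gives
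\[
\dim\sum_{i\notin R}Y^i=n\big(N-1-h_k(R)\big).
\]
Build a basis of $\sum_iY^i$ by taking as many independent vectors as possible from $Y^N$, then from $Y^{N-1}$, and so on. Let $nf^i$ be the number taken from $Y^i$. Since $h_k(\emptyset)=0$, we have $f(\cN)=N-1$. Independence gives $f(\cN\setminus R)\le N-1-h_k(R)$ for every $R$, and the order of selection gives equality for $R=R_l$. Subtracting from $f(\cN)$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:code}}
\label{app:code}

We follow~\cite{VC}, which rests on the following result.

\begin{fact}[\cite{LSS}]
\label{fact:lss}
Let $\Gamma$ be an $n$-vertex-connected graph with $\ell>n$ vertices. Its vertices can be assigned vectors $o_b\in\Real^{\ell-n}$ so that distinct nonadjacent vertices receive orthogonal vectors, and any $\ell-n$ of the vectors are linearly independent.
\end{fact}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
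Let $\ell\ge n$ be the number of coordinates. If $n=0$, let $Q^i$ be the sum of the squares of the coordinates of $i$. If $\ell=n$, let the $g_b$ be a basis and let $Q^i=0$. Assume now that $\ell>n\ge1$.

For a coordinate $b$ held by $j$, let $H_b=\cN[j]$ be the set of users who see it. Let $\Gamma$ join $b$ and $b'$ when $H_b\cap H_{b'}\ne\emptyset$. We claim that $\Gamma$ is $n$-connected. Otherwise, after fewer than $n$ coordinates are removed, the rest split into two nonempty classes with no edge between them. Let $S$ be the union of the sets $H_b$ in the first class. It is nonempty, and it is disjoint from the sets $H_b$ in the second class. Since $\partial S$ holds at least $n$ coordinates, it holds a surviving one, say $b$. Then $H_b$ meets both $S$ and its complement, so $b$ is in neither class. This contradiction proves the claim.

Take the vectors $o_b$ from Fact~\ref{fact:lss}, and expand
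\[
\Big\|\sum_bq_bo_b\Big\|^2=\sum_{b,b'}(o_b\cdot o_{b'})\,q_bq_{b'} .
\]
Every nonzero term has $H_b\cap H_{b'}\ne\emptyset$. Assign it to one user in this intersection, and let $Q^i$ be the sum of the terms assigned to $i$. Then $\sum_iQ^i$ is nonnegative, and it vanishes exactly on the $n$-dimensional space $\{q:\sum_bq_bo_b=0\}$. Parametrize this space bijectively as $q_b=g_b\cdot\eta$, with $\eta\in V$. If $n$ coordinates of such a $q$ vanish, then $q=0$, because the other $\ell-n$ vectors $o_b$ are independent. Hence any $n$ of the $g_b$ form a basis.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:tree}}
\label{app:tree}
\begin{IEEEproof}
In a tree, the two endpoints of each edge form a boundary. So $\lambda(G)$ is at least the size of a maximum matching, which equals $\nu$ by K\H{o}nig's theorem. Since $r=T$, Corollary~\ref{cor:total} gives the lower bound. The mechanism has $N-1$ bids and $\nu$ prices, so it has the stated dimension.

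Each payoff is concave and differentiable in the user's own message. The gradient of the buyer's payoff in $y^e$ is $\nabla v^{i(e)}(\hat x^{i(e)})-\pi^{j(e)}$. The gradient of seller $j$'s payoff in $\pi^j$ is $\nabla v^j(\hat x^j)-\pi^j$, multiplied by the number of edges on which she sells. Since $G$ is connected, a profile is an NE if and only if all marginal utilities and all announced prices equal one vector $p$.

The map $u\mapsto\hat x$ is a linear bijection onto the allocations with total zero. By~\eqref{eq:kkt}, there is therefore exactly one NE, and its allocation is optimal. At this NE the seller on $e$ pays $-p\cdot u^e-\frac12\|u^e\|^2$. Hence $\hat t^i\le p\cdot\hat x^i$ for every $i$, and individual rationality follows from~\eqref{eq:kkt}.

Subtracting the two updates in~\eqref{eq:learn} gives
\[
u^e\leftarrow u^e+\alpha\big(\nabla v^{i(e)}(\hat x^{i(e)})-\nabla v^{j(e)}(\hat x^{j(e)})\big).
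\]
This is gradient ascent on $\sum_iv^i(\hat x^i)$ as a function of $u$, i.e., the non-strategic iteration studied in~\cite{XB}. This function is strongly concave. Its gradient is Lipschitz with constant at most $2\Lambda\max_i|\cN(i)|$, because the largest Laplacian eigenvalue is at most twice the maximum degree. So $u$ converges geometrically to its optimal value, and each $\nabla v^j(\hat x^j)$ converges geometrically to $p$. Finally,
\[
\pi^j-p\ \leftarrow\ (1-\alpha)(\pi^j-p)+\alpha\big(\nabla v^j(\hat x^j)-p\big),
\]
so the prices converge geometrically as well, and so do the bids $y^e=u^e+\pi^{j(e)}$.
\end{IEEEproof}

\end{document}
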